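# Thick-wire universality of the topological transitions and of the random matrix model for the Dirac equation with non-isotropic random mass

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the 1D Dirac equation with an $N\times N$ Gaussian white-noise mass, real symmetric or complex Hermitian, without assuming isotropy. The covariance is required to couple all channels with comparable strength and to be a bounded superposition of product covariances. The mean mass is any matrix of the order of the inverse localisation length. We prove that, as $N\to\infty$, four quantities merge with those of the solvable isotropic model: the Lyapunov exponents closest to zero, the local statistics of the Riccati matrix, the density of states on the scale of the level spacing of a localisation volume, and the conductance distribution. The two parameters of the isotropic model are given by a linear transport equation, which therefore locates the topological transitions in this range of masses.

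---

Most exact results on multichannel disordered wires rest on the isotropy hypothesis of Dorokhov, Mello, Pereyra and Kumar (DMPK) [1]. The disorder is taken invariant under rotations of the channels, so that eigenvalues decouple from eigenvectors. In the chiral classes this has given the Lyapunov spectrum [2], the density of states [3] and the conductance distribution [4]. For the Dirac equation with an isotropic mass of strength $g$ and mean $\mu g$, Grabsch and Texier [5] found that the Riccati matrix at energy $\varepsilon=\mathrm ik$ has the law

$$f(Z)\propto(\det Z)^{-\mu-1-\beta(N-1)/2}\exp\Big[-\frac1{2g}\operatorname{tr}(Z+k^2Z^{-1})\Big],\qquad Z>0. \tag{1}$$

They used it to describe the topological transitions driven by $\mu$. They also solved one anisotropic family, in which a single matrix gives both the mean and the covariance. They left open the general weight $\exp[-\int\operatorname{tr}(G_1^{-1}MG_2^{-1}M)]$, for which no explicit stationary law is known.

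We show that (1) nevertheless describes thick wires with such disorder, under the hypotheses (H1)–(H3) below, and we compute $g$ and $\mu$. The anisotropy is not assumed small. The mechanism is that the few channels which remain open on the scale of the localisation length see an isotropic noise.

Two-parameter universality is predicted by the non-linear sigma model [6]. Mello and Tomsovic [7] recovered DMPK results for moments under the weaker hypothesis of statistically equivalent channels. The rigorous derivation of the DMPK equation in [8] uses a limit in which the noise itself becomes isotropic. Recent results on DMPK statistics [9], equally spaced Lyapunov exponents [10] and exact Lyapunov spectra [11] concern invariant ensembles, and [11] lists anisotropic channels as a remaining challenge.

Several tools are borrowed. Identity (14) below is a random version of the $K$-integral of radiative transfer [12]. We use it in a perturbed test function [13], within the generator form of Stein's method [14]. Eigenvectors are controlled through a Hilbert–Schmidt norm, as in [15].

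We first define the model and state two estimates on the scattering matrix. We then deduce the Lyapunov spectrum, the matrix model and the density of states. The supplementary material proves the estimates and treats the conductance.

## The model

The Hamiltonian is

$$\mathcal H=\begin{pmatrix}0&\partial_x+M(x)\\-\partial_x+M(x)&0\end{pmatrix},\qquad M(x)\,dx=m\,dx+dW(x),$$

in the Stratonovich sense. The matrix $m$ and the Brownian motion $W$ are real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$). We say "Hermitian" in both cases and put $\theta=2/\beta-1$. The operator, trace and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$.

The covariance is encoded in $\Sigma[X]\,dx=\mathbb E[dW\,X\,dW]$. We assume the following, with $K$ independent of $N$.

**(H1)** We have $\displaystyle\Sigma[X]=\frac1N\int\{A\operatorname{tr}(BX)+\theta AX^{T}B\}\,\nu(dA,dB)$. Here $\nu$ is a signed measure of total variation at most $K$ on pairs of Hermitian matrices of norm at most 1, symmetric under $A\leftrightarrow B$.

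**(H2)** $\Sigma[X]\ge\operatorname{tr}X/(KN)$ for $X\ge0$. This is the flatness condition of [16].

**(H3)** $\|m\|\le K/N$.

The mean free path is then of order 1 and the localisation length of order $N$. Positive constants $c,C$ never depend on $N$, which is taken large. By (H1),

$$\|\Sigma[X]\|\le\frac CN\|X\|_1,\qquad \mathbb E|\operatorname{tr}(X\,dW)|^2\le\frac CN\|X\|_2^2\,dx. \tag{2}$$

Put $R=\Sigma[1]\ge1/K$ and $\mathcal RX=(RX+XR)/2$. The **transport equation** is

$$\mathcal R\Phi+\Sigma[\Phi]=1. \tag{3}$$

If $X$ has eigenvalues $x_n$ and eigenvectors $e_n$, then

$$\operatorname{tr}\big(X(\mathcal R+\Sigma)X\big)=\tfrac12\sum_{n,j}(x_n+x_j)^2\langle e_n,\Sigma[e_je_j^\dagger]e_n\rangle .$$

This lies between $c\|X\|_2^2$ and $C\|X\|_2^2$. So (3) has a unique solution, with $cN\le\operatorname{tr}\Phi\le\|\Phi\|_1\le CN$. Writing $\Phi=\mathcal R^{-1}(1-\Sigma[\Phi])$ gives $\|\Phi\|\le C$. We define

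$$\boxed{\;g=\frac1{\beta\operatorname{tr}\Phi},\qquad\mu=\beta\operatorname{tr}(\Phi m)\;} \tag{4}$$

and abbreviate $\sigma=\beta g/2$, $h=2\mu/\beta$. Thus $\sigma$ is of order $1/N$ and $h$ is bounded.

The **isotropic model**, marked by a superscript $0$, has $\Sigma^0[X]=\sigma(\operatorname{tr}X+\theta X^T)$ and $m^0=\sigma h$. It is the model of (1), and it satisfies (H1)–(H3) with another constant $K$.

The problem left open in [5] is included when $G_1,G_2$ have spectra in a fixed compact subset of $(0,\infty)$. Give $\tilde M=M-m$ the weight $\exp[-\frac N2\int\operatorname{tr}(G_1^{-1}\tilde MG_2^{-1}\tilde M)]$, and set $\Lambda=G_2^{1/2}G_1^{-1}G_2^{1/2}$. The matrix $G_2^{-1/2}\tilde MG_2^{-1/2}$ has independent entries in an eigenbasis of $\Lambda$. This gives

$$\Sigma[X]=\frac\beta N\int_0^\infty\{A_u\operatorname{tr}(A_uX)+\theta A_uX^TA_u\}\,du,\qquad A_u=G_2^{1/2}e^{-u\Lambda}G_2^{1/2},$$

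so (H1) and (H2) hold. The matrices $G_1,G_2,m$ need not commute.

## Scattering problem and isotropy of the open channels

At $\varepsilon=\mathrm ik$, write a matrix solution as $(\varphi,\mathrm i\chi)$. Then $\varphi'=M\varphi+k\chi$ and $\chi'=k\varphi-M\chi$. The Riccati matrix is $Z=k\chi\varphi^{-1}$, and the scattering matrix

$$S=(\varphi-\chi)(\varphi+\chi)^{-1}=(k-Z)(k+Z)^{-1}$$

obeys $S'=M-SMS-2kS$.

The noise acts by hyperbolic isometries of the matrix ball $\|S\|<1$. For $\operatorname{Re}k>0$ the last term maps the closed ball inside the open one and contracts the hyperbolic metric. There is therefore a unique stationary solution $S_k$, which attracts all the others. It is holomorphic in $k$, and Hermitian for real $k$.

For real $k$ put

$$T=1-S^2,\qquad y=\operatorname{tr}S,\qquad t=\operatorname{tr}T,\qquad v=m-\Sigma[S].$$

The Itô equations are

$$dS=dW-S\,dW\,S+(-\mathcal RS+m-SvS-2kS)\,dx, \tag{5}$$

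$$dT=-S\,dW\,T-T\,dW\,S+(-\mathcal RT+S\Sigma[T]S-SvT-TvS+4kS^2)\,dx, \tag{6}$$

$$\begin{aligned}dy&=\operatorname{tr}(T\,dW)+[\operatorname{tr}(Tv)-2ky]\,dx,\\ dt&=-2\operatorname{tr}(ST\,dW)+[-\operatorname{tr}(T\Sigma[T])-2\operatorname{tr}(STv)+4k(N-t)]\,dx.\end{aligned} \tag{7}$$

Let $L$ be the generator of (5). We also use the rescaled length $s=\sigma x$, with generator $\mathcal L=L/\sigma$. Three situations will occur.

- **(a)** $k=\kappa\sigma/N$ with $\kappa>0$ fixed, and $S$ is stationary. We set $Y=T$.
- **(b)** $k=0$, $S(0)=0$, and $s\le s_0$ with $s_0$ fixed. We set $Y=T$.
- **(c)** $k=0$, and $S$ and $S+2Y$ are jointly stationary solutions. Here $S^2=1$, $Y$ is a rank-one projector with $SY=-Y$, and the constant $y$ is bounded in $N$.

We call $\xi$ *sub-Gaussian* if $\mathbb Ee^{c\xi^2}\le C$ uniformly in $N$, $x$ and $k$.

**Proposition 1.** *(i) In each situation there is a sub-Gaussian process $\xi\ge1$ such that*

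$$|\operatorname{tr}\Phi S|+N\|v\|\le C|y|+\xi,\qquad Ny\operatorname{tr}(Tv)\le t(\xi^2-cy^2). \tag{8}$$

*For deterministic $A$ with $\|A\|\le1$, we have $|\operatorname{tr}AS|\le|y|+\xi_A$, where $\xi_A$ is sub-Gaussian uniformly in $A$.*

*(ii) There are $\lambda>0$ and $\kappa_0$ such that*

$$\mathbb E\big[e^{\lambda(y^2+t)}t^{-2}\big]\le C_\kappa\quad\text{in (a) for }\kappa\ge\kappa_0,\qquad\mathbb E\,e^{\lambda(y^2+st)}\le C\quad\text{in (b)}. \tag{9}$$

*In (b), $\lambda$ and $C$ may depend on $s_0$.*

For random quantities, $O(1)$ will mean bounded in every $L^p$, and $o(1)$ will mean tending to zero in every $L^p$, $p<\infty$. We use this notation in (a) for $\kappa\ge\kappa_0$, and in (c). We also use it in (b) on any interval $0<\delta\le s\le s_0$, where the expectation then includes an average over $s$.

Introduce the random linear form

$$\omega(A)=\sigma\operatorname{tr}[A(\Phi+S\Phi S)]. \tag{10}$$

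It satisfies $|\omega(A)|\le C\|A\|$ and $\omega(1)=1+O(1/N)$. The main estimate says that any fixed matrix acts on the open channels as the scalar $\omega(A)$.

**Proposition 2.** *Uniformly over deterministic Hermitian $A$ with $\|A\|\le1$,*

$$\|Y^{1/2}(A-\omega(A))Y^{1/2}\|_1=o(1). \tag{11}$$

*Moreover,*

$$\frac1N\int\omega(A)\omega(B)\,d\nu=\sigma+o(1/N), \tag{12}$$

$$\|Y^{1/2}(v-\omega(v)+\theta\sigma S)Y^{1/2}\|_1=o(1/N). \tag{13}$$

The scalar $\omega(v)$ fluctuates, but it equals its isotropic value up to a total derivative. Let $a=\sigma\operatorname{tr}(\Phi S)$. By (3), $\operatorname{tr}(\Phi\,\mathcal RS)=y-\operatorname{tr}(\Phi\Sigma[S])$. Hence (5) gives the exact identity

$$La=\sigma(h-y)-\omega(v)-2ka. \tag{14}$$

We have $|a|\le C$ and $|a|\le C(|y|+\xi)/N$. By (2), the quadratic variation of $a$ per unit length is at most $CN^{-2}$.

## Lyapunov spectrum at $\varepsilon=0$ and topological phase transitions

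Let $\gamma_1\ge\dots\ge\gamma_N$ be the Lyapunov exponents of $\varphi'=M\varphi$.

**Theorem 1.** *Assume (H1)–(H3). If $N\to\infty$ with $|N-2n|$ bounded, then*

$$\gamma_n=g\Big[\mu+\frac\beta2(N-2n+1)+o(1)\Big]. \tag{15}$$

*Proof.* Transport a uniformly distributed flag by the equation $\varphi'=M\varphi$. Let $P_n$ project on its $n$-dimensional subspace. The logarithm of the corresponding volume has drift

$$\operatorname{tr}(P_nm)+\operatorname{tr}(P_n\Sigma[1-P_n]),$$

and its mean grows at rate $\gamma_1+\dots+\gamma_n$. The flag manifold is compact. A Cesàro limit of the laws therefore gives a stationary flag for which this drift has mean $\gamma_1+\dots+\gamma_n$, for every $n$.

The matrices $S=2P_{n-1}-1$ and $Y=P_n-P_{n-1}$ are in situation (c), with $y=2n-2-N$. Subtracting the two drifts gives

$$\gamma_n=\mathbb E[\operatorname{tr}(Yv)-\operatorname{tr}(Y\Sigma[Y])].$$

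By (13), $\operatorname{tr}(Yv)=\omega(v)+\theta\sigma+o(1/N)$. By (H1), (11) and (12), $\operatorname{tr}(Y\Sigma[Y])=(1+\theta)\sigma+o(1/N)$. Stationarity and (14) give $\mathbb E\,\omega(v)=\sigma(h-y)$. Thus $\gamma_n=\sigma(h-y-1)+o(1/N)$, which is (15). ∎

On the half line with $\varphi(0)=0$, the zero modes solve $\chi'=-M\chi$, an equation with exponents $-\gamma_n$. If no exponent vanishes, the number of normalisable zero modes is $N/2+\Delta$, where $\Delta=\frac12\sum_n\operatorname{sign}\gamma_n$. For isotropic disorder $\Delta$ is the Witten index found in [5]. Theorem 1 shows that, for large $N$, the index follows the same staircase as long as

$$2\operatorname{tr}(\Phi m)+N\quad\text{stays at a fixed distance from the odd integers.}$$

For the solvable family of [5], with covariance matrix $G$ and mean proportional to $G$, Eq. (3) gives $\Phi=G^{-1}/(\beta(N-1)+2)$. Asymptotically, $\mu$ is then the constant of proportionality, in agreement with [5], and $g$ is the harmonic mean of the eigenvalues of $G$.

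Other covariances behave differently. For $\beta=2$ and $G_1=G_2=G$, one finds

$$\Phi=\frac1{\bar G}\Big(G^{-1}-\frac1{2\bar G}\Big),\qquad\bar G=\frac1N\operatorname{tr}G.$$

This is negative on channels where $G>2\bar G$. A positive mean mass placed on these channels drives the transitions in the direction *opposite* to a uniform positive mass.

## The random matrix model

Put $q_l=\operatorname{tr}(S^lT)$ for $l\ge0$.

**Theorem 2.** *Assume (H1)–(H3), fix $\kappa>0$ and let $k=\kappa\sigma/N$. In the stationary state, $y,q_0,q_1,\dots$ have exponential tails uniformly in $N$. Each of their joint moments differs by $o(1)$ from its value in the ensemble (1) with parameters (4).*

By polynomial approximation, the eigenvalues of $Z/k$ in any compact subset of $(0,\infty)$ then have asymptotically the same statistics as in (1).

We compare generators. Work in an eigenbasis of $S$, with eigenvalues $S_n=\tanh\zeta_n$ and $T_n=1-S_n^2$. Let $U$ be a $C^2$ function of $S$ which depends only on the eigenvalues. Apply second-order perturbation theory to (5), using $(1-S_nS_j)^2=T_nT_j+(S_n-S_j)^2$. With $\partial_n=\partial/\partial S_n$, the result is

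$$LU=\sum_n(T_nv_{nn}-2kS_n)\partial_nU+\frac12\sum_{n\ne j}T_nT_jc_{nj}\frac{\partial_nU-\partial_jU}{S_n-S_j}+\frac12\sum_{n,j}T_nT_jd_{nj}\,\partial_n\partial_jU. \tag{16}$$

Here $c_{nj}\,dx=\mathbb E|dW_{nj}|^2$ and $d_{nj}\,dx=\mathbb E\,dW_{nn}dW_{jj}$, the eigenbasis being held fixed. By (H1),

$$c_{nj}=\frac1N\int(A_{nn}B_{jj}+\theta A_{nj}B_{jn})\,d\nu,\qquad d_{nj}=\frac{1+\theta}N\int A_{nj}B_{jn}\,d\nu. \tag{17}$$

Coinciding eigenvalues are reached by continuity at fixed eigenvectors. In the variables $\zeta_n$, (16) reads

$$d\zeta_n=dW_{nn}+\Big[m_{nn}-k\sinh2\zeta_n+\sum_{j\ne n}c_{nj}\coth(\zeta_n-\zeta_j)\Big]dx. \tag{18}$$

To make use of (14), we shift every $\zeta_n$ by $a$:

$$\tilde S=(S+\tanh a)(1+S\tanh a)^{-1}.$$

Quantities built from $\tilde S$ carry a tilde. We have $cT\le\tilde T\le CT$ and $\|\tilde S-S\|_1\le C|a|t$. Since $t\le N$, it follows that $|\tilde y|\le C(|y|+\xi)$.

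Let $|U'|$ and $|U''|$ be the norms of the first two derivatives of $U$, with increments of $S$ measured in trace norm. Up to a constant, they bound the partial derivatives and divided differences in (16).

**Lemma 1.** *There are $r_1,r_2=o(1)$, independent of $U$, such that*

$$\big|\mathcal L[U(\tilde S)]-(\mathcal L^0U)(\tilde S)\big|\le r_1|U'|(\tilde S)+r_2|U''|(\tilde S). \tag{19}$$

*For $k=0$ one always has $r_1\le C(|y|+\xi)t$ and $r_2\le Ct^2$.*

*Proof.* The interaction in (18) is invariant under the shift. The covariations of $a$ with itself and with $\zeta_n$ are at most $CN^{-3/2}$ per unit length. So $\tilde S_n$ has drift

$$\tilde T_n\Big[\tilde v_{nn}+La-k\sinh2\zeta_n+\sum_{j\ne n}\frac{c_{nj}\tilde T_j}{\tilde S_n-\tilde S_j}+O(N^{-3/2})\Big],$$

and the covariations are $\tilde T_n\tilde T_j(d_{nj}+O(N^{-3/2}))$.

The isotropic generator at $\tilde S$ has $v^0_{nn}=\sigma(h-\tilde y-\theta\tilde S_n)$. By (14), the difference $\tilde v_{nn}+La-v^0_{nn}$ equals $v_{nn}-\omega(v)+\theta\sigma S_n$, up to $C|a|(t/N+k)$. Also $\tilde T_n|\sinh2\tilde\zeta_n-\sinh2\zeta_n|\le C|a|$. Therefore (19) holds with

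$$r_1=CN\Big[\|T^{1/2}(v-\omega(v)+\theta\sigma S)T^{1/2}\|_1+|a|\Big(\frac{t^2}N+Nk\Big)+tN^{-3/2}\Big],$$

$$r_2=CN\Big[\sum_{n\ne j}T_nT_j|c_{nj}-\sigma|+\sum_{n,j}T_nT_j|d_{nj}-(1+\theta)\sigma\delta_{nj}|+t^2N^{-3/2}\Big].$$

Equation (13) gives $r_1=o(1)$. By (11) and the Cauchy–Schwarz inequality, both $\sum_nT_n|A_{nn}-\omega(A)|$ and $\sum_{n,j}T_nT_j|A_{nj}-\omega(A)\delta_{nj}|$ are $o(1)$. With (17) and (12), this gives $r_2=o(1)$. The last assertion follows from (8) and (17). ∎

Let $\mathcal P_s=e^{s\mathcal L^0}$ be the isotropic semigroup. We call $F$ a *test function* if it is a smooth, compactly supported function of $y$ and finitely many $q_l$. Then $|F'|$ and $|F''|$ are bounded uniformly in $N$. The function $\mathcal P_sF$ depends only on the eigenvalues and is smooth on the closed ball.

**Proposition 3.** *Let $F$ be a test function and let $\lambda'>0$. If $\kappa$ is large enough, depending on $\lambda'$, then for all $s\ge0$*

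$$|(\mathcal P_sF)'|+|(\mathcal P_sF)''|\le Ce^{-s/2}e^{\lambda'y^2}(1+1/t). \tag{20}$$

*If $\kappa=0$ and $s\le s_0$, then*

$$|(\mathcal P_sF)'|\le Ce^{\lambda'y^2}(1+st)^{-3/4},\qquad|(\mathcal P_sF)''|\le Ce^{\lambda'y^2}(1+st)^{-5/4}. \tag{21}$$

*Proof of Theorem 2.* By (9) and Hölder's inequality, we can choose $\lambda'$, independently of $\kappa\ge\kappa_0$, so that $e^{\lambda'\tilde y^2}(1+1/\tilde t)$ is bounded in $L^{3/2}$. First take $\kappa$ large enough for (20), and for (9) in both models.

Apply Lemma 1 to $U=\int_0^s\mathcal P_uF\,du$, for which $\mathcal L^0U=\mathcal P_sF-F$. Stationarity gives $\mathbb E\,\mathcal L[U(\tilde S)]=0$. Hence, uniformly in $s$,

$$\mathbb EF(\tilde S)-\mathbb E\,\mathcal P_sF(\tilde S)=o(1).$$

As $s\to\infty$ at fixed $N$, $\mathcal P_sF$ tends boundedly to the isotropic stationary mean $\mathbb E^0F$. Since $\|\tilde S-S\|_1=o(1)$, we obtain $\mathbb EF-\mathbb E^0F\to0$. The tails in (9) extend this to polynomials in $y$ and the $q_l$.

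To reach every $\kappa$, fix one large value, with corresponding $k_*$, $S_*$ and $T_*$. The map $X\mapsto S_*+T_*^{1/2}X(1+S_*X)^{-1}T_*^{1/2}$ is an automorphism of the matrix ball. The Schwarz lemma therefore gives, for $\operatorname{Re}k>0$,

$$S_k-S_*=T_*^{1/2}X_k(1+S_*X_k)^{-1}T_*^{1/2},\qquad\|X_k\|\le\Big|\frac{k-k_*}{k+k_*}\Big|. \tag{22}$$

Thus $\|S_k-S_*\|_1\le C\operatorname{tr}T_*$, locally uniformly in $\operatorname{Re}\kappa>0$. This transfers the exponential tails to every $\kappa$. It also shows that the moments are holomorphic in $\kappa$ and locally bounded uniformly in $N$. By Vitali's theorem, their differences from the isotropic moments tend to zero locally uniformly on the half plane. ∎

## Density of states

Let $\mathcal N(\varepsilon)$ be the number of levels in $[0,\varepsilon]$ per unit length. A localisation volume has length of order $1/g$ and level spacing of order $g/N$.

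**Theorem 3.** *Assume (H1)–(H3). For every continuous, compactly supported function $\phi$ on $[0,\infty)$,*

$$\frac1g\int\phi\Big(\frac{N\varepsilon}g\Big)\,\big[d\mathcal N(\varepsilon)-d\mathcal N^0(\varepsilon)\big]\longrightarrow0\qquad(N\to\infty).$$

The determinantal and Pfaffian formulae of [5] for $\mathcal N^0$ therefore apply to all these wires on this scale.

*Proof.* Take $\chi(0)=0$ and $\varphi(0)=1$. Then $\det\varphi(x)$ is an entire function of $k^2$ of order at most $1/2$. Its zeros are the numbers $-\varepsilon_j^2$, where $\varepsilon_j>0$ are the levels of the interval $[0,x]$. Its Hadamard product gives the usual Thouless formula for $\Omega(k)=\lim x^{-1}\ln\det\varphi(x)$:

$$\Omega'(k)=\int_0^\infty\frac{2k}{\varepsilon^2+k^2}\,d\mathcal N(\varepsilon). \tag{23}$$

We have $2\varphi=(1+S)(\varphi+\chi)$ and $(\varphi+\chi)'=(k+MS)(\varphi+\chi)$. Converting to Itô form gives

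$$\Omega(k)=Nk+\tfrac12\operatorname{tr}R+\mathbb E\big[\operatorname{tr}(mS)-\tfrac12\operatorname{tr}(S\Sigma[S])\big].$$

Let $\kappa\ge\kappa_0$, $J=k\partial_kS$ and $\eta=\operatorname{tr}J$. Then $k\Omega'=Nk+\mathbb E\operatorname{tr}(Jv)$. By (22), centred at $k$, we have $J=T^{1/2}J_0T^{1/2}$ with $\|J_0\|\le1/2$. So (13) and (14) give

$$\operatorname{tr}(Jv)=\sigma\eta(h-y)-\theta\sigma\operatorname{tr}(JS)-\eta\,La+o(1/N).$$

Differentiate the first equation of (7) in $k$, which is justified by Cauchy's formula. This shows that $\eta$ has drift and quadratic variation $O(1/N)$ per unit length. The product $\eta a$ is stationary, so Itô's product rule gives $\mathbb E[\eta\,La]=O(N^{-3/2})$. Therefore

$$\frac{k\Omega'(k)}\sigma=\kappa+\kappa\,\partial_\kappa\mathbb E\Big[hy-\frac{y^2}2+\frac{\theta t}2\Big]+o(1).$$

For the isotropic model this holds with no error term.

The proof of Theorem 2 gives local boundedness and locally uniform convergence in complex $\kappa$, and hence the same for derivatives. So $k\Omega'/\sigma$ is bounded and differs from its isotropic value by $o(1)$. By (23), the Stieltjes transforms of the two rescaled measures, in the variable $\varepsilon^2$, are bounded and merge on a half line. The continuity theorem for Stieltjes transforms, applied along subsequences, concludes the proof. ∎

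## Conclusion

Under (H1)–(H3), the ensemble (1) is universal in the thick-wire limit. The covariance and the mean mass enter only through the two numbers (4). This settles the anisotropic problem of [5] on the localisation scale, for $\beta=1,2$ and well-conditioned $G_1,G_2$.

The results are asymptotic in $N$. Theorem 3 does not control $\varepsilon\to0$ at fixed $N$, so it does not give the low-energy exponent of a given anisotropic wire. Hypothesis (H3) covers any fixed number of transitions around zero mean mass, but not masses comparable to the scattering rate. The symplectic and superconducting classes are not treated.

## References

[1] C. W. J. Beenakker, Rev. Mod. Phys. **69**, 731 (1997).

[2] P. W. Brouwer, C. Mudry, B. D. Simons and A. Altland, Phys. Rev. Lett. **81**, 862 (1998); C. M. Newman, Commun. Math. Phys. **103**, 121 (1986).

[3] M. Titov, P. W. Brouwer, A. Furusaki and C. Mudry, Phys. Rev. B **63**, 235318 (2001).

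[4] C. Mudry, P. W. Brouwer and A. Furusaki, Phys. Rev. B **59**, 13221 (1999).

[5] A. Grabsch and C. Texier, EPL **116**, 17004 (2016), arXiv:1506.05322.

[6] A. Altland, D. Bagrets and A. Kamenev, Phys. Rev. B **91**, 085429 (2015).

[7] P. A. Mello and S. Tomsovic, Phys. Rev. B **46**, 15963 (1992).

[8] S. Bachmann, M. Butz and W. De Roeck, J. Stat. Phys. **148**, 164 (2012).

[9] D. Wang and T. Wolfs, arXiv:2610.27532.

[10] A. Ahn and R. Van Peski, arXiv:2109.07375.

[11] A. Grabsch, arXiv:2611.34455.

[12] S. Chandrasekhar, *Radiative Transfer* (Oxford, 1950).

[13] G. Papanicolaou, D. Stroock and S. R. S. Varadhan, *Martingale approach to some limit theorems*, Duke Turbulence Conference (1977).

[14] A. D. Barbour, Probab. Theory Relat. Fields **84**, 297 (1990).

[15] G. Cipolloni, L. Erdős and D. Schröder, Commun. Math. Phys. **388**, 1005 (2021).

[16] O. Ajanki, L. Erdős and T. Krüger, Probab. Theory Relat. Fields **173**, 293 (2019).

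---

# Supplementary material

Sections A, B and C prove Propositions 1, 2 and 3. Section D treats the conductance.

## A. A priori bounds

### A.1. Proof of Proposition 1(i)

Separate the noise by setting

$$X(x)=\int^xe^{-(x-z)(\mathcal R+2k)}(dW-S\,dW\,S)(z).$$

The integral starts at $0$ in situation (b) and at $-\infty$ otherwise. By (2), $\operatorname{tr}(AX)$ is a stochastic integral with total quadratic variation at most $C\|A\|_2^2/N$. It is therefore sub-Gaussian for $\|A\|\le1$. Taking $A=ee^\dagger$, with $e$ in a net of the unit sphere of size $C^N$, shows that $\|X\|$ is sub-Gaussian. By (H1), so is $N\|\Sigma[X]\|$.

The difference $D=S-X$ solves an ordinary differential equation:

$$D'=-(\mathcal R+2k)D+S\Sigma[D]S+E,\qquad E=S\Sigma[X]S+m-SmS.$$

The norm $\|E\|_1$ is sub-Gaussian. Let $D_\pm$ be the positive and negative parts of $D$, and let $b=\min(\operatorname{tr}D_+,\operatorname{tr}D_-)$. To first order in $\delta>0$, we have $D(x+\delta)=H_+-H_-+\delta E$, where

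$$H_\pm=e^{-\delta(\mathcal R+2k)}D_\pm+\delta\,S\Big(\Sigma[D_\pm]-\frac b{KN}\Big)S.$$

By (H2), $H_\pm\ge0$. To the same order,

$$\operatorname{tr}H_\pm\le\operatorname{tr}D_\pm-\delta\operatorname{tr}(T\Sigma[D_\pm])-\frac{\delta b}{KN}\operatorname{tr}S^2\le\operatorname{tr}D_\pm-\frac{\delta b}K.$$

Hence $b'\le-b/K+\|E\|_1$. Integrating this inequality shows that $b$ is sub-Gaussian.

Now $\operatorname{tr}D_\pm=(y-\operatorname{tr}X)_\pm+b$. This gives the bounds on $\operatorname{tr}AS$, $\operatorname{tr}\Phi S$ and $v$. For $y\ge0$, (H2) and (2) give

$$N\Sigma[S]=N\Sigma[D_+]-N\Sigma[D_-]+N\Sigma[X]\ge y/K-\xi.$$

The opposite inequality, with $+\xi$, holds for $y\le0$. The second part of (8) follows after enlarging $\xi$.

### A.2. Proof of Proposition 1(ii)

By (7), (8), (2) and (H2),

$$y\,\mathcal Ly\le t(C\xi^2-cy^2),$$

$$-Ct(t+|y|+\xi)\le\mathcal Lt-4\kappa(1-t/N)\le-ct^2+Ct(|y|+\xi).$$

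The quadratic variations of $y$ and $t$ per unit $s$ are at most $C\operatorname{tr}T^2\le C\min(t,t^2)$.

• *Situation (a).* Put $V=y^2+t$ and $\Xi=e^{\lambda V}t^{-2}$. For small $\lambda$,

$$\mathcal L\Xi/\Xi\le\lambda t(C\xi^2-cV)-8\kappa/t+C(t+|y|+\xi+\kappa).$$

Use $C(|y|+\xi)\le\frac14c\lambda t(y^2+\xi^2)+C'/(\lambda t)$, and absorb $Ct$ in the term $-c\lambda t^2$. For $\kappa\ge\kappa_0(\lambda)$ we get

$$\mathcal L\Xi/\Xi\le c\lambda t(C_1\xi^2-V)-\kappa/t+C_{\lambda,\kappa},$$

where $C_1$ does not depend on $\lambda$ or $\kappa$. The right side is at most $-1$ unless both $V\le2C_1\xi^2+C'_{\lambda,\kappa}$ and $1/t\le C'_{\lambda,\kappa}\xi^4$. Thus

$$\mathcal L\Xi\le-\Xi+C''_{\lambda,\kappa}\,\xi^{12}e^{2\lambda C_1\xi^2}.$$

The last term has bounded mean if $\lambda$ is small. Stationarity, applied to smooth concave truncations of $\Xi$, then bounds $\mathbb E\,\Xi$.

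• *Situation (b).* Put $V=y^2+st$, $\lambda_s=\lambda(2-s/s_0)$ and $\Xi=e^{\lambda_sV}(1+t)^{-\lambda}$. For small $\lambda$,

$$\frac{(\partial_s+\mathcal L)\Xi}{\Xi}\le\lambda t(C\xi^2-cV)-\frac{\lambda V}{s_0}+C\lambda(t+|y|+\xi)\le\lambda(1+t)(C'\xi^2-c'V).$$

This can be positive only if $V\le C\xi^2$, and then $t\le C\xi^2/s$. Consequently

$$(\partial_s+\mathcal L)\Xi\le Cs^{\lambda-1}\xi^4e^{C\lambda\xi^2}.$$

Since $t=N$ at $s=0$, we obtain $\mathbb E\,\Xi\le N^{-\lambda}+Cs^\lambda$. Finally $(1+t)(s+1/N)\le C(1+V)$, so $\mathbb E[e^{\lambda V}/(1+V)]\le C$. Halving $\lambda$ gives (9). ∎

## B. Isotropy of the open channels

Put $\mathcal BA=-\mathcal RA+\Sigma[SAS]$. Consider an Itô process $\Theta_x$ whose values are $j$-linear forms on Hermitian matrices, the latter carrying the operator norm. We call $\Theta$ **transported** if its norm is $O(1)$ and if, uniformly over deterministic arguments of norm at most 1:

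- the drift of $\Theta(A_1,\dots,A_j)$ is $\sum_i\Theta(A_1,\dots,\mathcal BA_i,\dots,A_j)+o(1)$;
- its quadratic variation per unit length is $o(1)$.

### B.1. Five transported forms

Let $Q(A,B)=N^{-1}\operatorname{tr}(ASBS)$, and define

$$\mathcal D(A,B)=\frac1N\operatorname{tr}(A\Sigma[B])+\int Q(A,A')Q(B',B)\,\nu(dA',dB')-Q(\mathcal RA,B)-Q(A,\mathcal RB),$$

$$\Theta_2=\operatorname{tr}(A_1YA_2Y),\qquad\Theta_3=\frac1N\operatorname{tr}(A_1SA_2SA_3S),\qquad\Theta_4=\operatorname{tr}(YA_1SA_2YA_3SA_4).$$

**Lemma 2.** *The forms $\omega,\mathcal D,\Theta_2,\Theta_3$ are transported. If $\Theta_3=o(1)$ uniformly over deterministic arguments, then $\Theta_4$ is transported as well.*

*Proof.* The bounds on norms and quadratic variations follow from (2) and Proposition 1. That proposition also gives two facts, both in operator norm:

- the drifts of $S$ and $Y$ are $-\mathcal RS+O(1/N)$ and $-\mathcal RY+O(1/N)$;
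- $\Sigma[AS]$ and $\Sigma[SA]$ are $O(1/N)$ for bounded deterministic $A$.

In each of the alternating traces, the terms $-\mathcal RS$ and $-\mathcal RY$ regroup into $-\mathcal R$ acting on each argument. It remains to compute the Itô contractions.

Contracting two factors $S$ across an argument $A$ gives

$$\Sigma[A]+S\Sigma[SAS]S+O(1/N).$$

In $\Theta_3$ the first term leaves a trace with a single $S$, which contributes $O(1/N)$. So $\Theta_3$ is transported.

By (H1), $\Sigma[SBS]=\int A'\,Q(B',B)\,d\nu+O(1/N)$. The same contraction therefore shows that $Q(A,B)$ has drift $\mathcal D(A,B)+O(1/N)$. Inserting this in the definition of $\mathcal D$ gives the drift $\mathcal D(\mathcal BA,B)+\mathcal D(A,\mathcal BB)+O(1/N)$, as required.

The drift of $\omega(A)$ is $\sigma N\mathcal D(A,\Phi)+O(1/N)$. Substitute $\Sigma[\Phi]=1-\mathcal R\Phi$ in the first term of $\mathcal D$, and $\mathcal R\Phi=1-\Sigma[\Phi]$ in the last. This gives

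$$\sigma N\mathcal D(A,\Phi)=\omega(\mathcal BA)+\sigma\operatorname{tr}(AT)+O(1/N).$$

So $\omega$ is transported.

The martingale part of $Y$ is $-S\,dW\,Y-Y\,dW\,S$, with an extra term $-2Y\,dW\,Y$ in situation (c). A contraction in $\Theta_2$ or $\Theta_4$ cuts the cyclic word into two arcs $X,X'$ and contributes $\pm\operatorname{tr}(\Sigma[X]X')$. By (2), this is $O(1/N)$ if both arcs contain $Y$. An arc without $Y$ has one of three forms:

- $SA_iS$, which occurs once for each $i$, with a plus sign, and supplies the term $\Sigma[SA_iS]$ of $\mathcal BA_i$;
- $SA_i$ or $A_iS$, which contributes $O(1/N)$;
- $SA_1SA_2S$ or $SA_3SA_4S$, in $\Theta_4$ only, whose image under $\Sigma$ is $o(1)$ if $\Theta_3=o(1)$. ∎

### B.2. Relaxation

**Lemma 3.** *For a transported form, uniformly over deterministic arguments of norm at most 1,*

$$\Theta(A_1,\dots,A_j)=\Theta(1,\dots,1)\prod_i\omega(A_i)+o(1).$$

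*Proof.* Let $\mathcal KA=SAS+T\operatorname{tr}A/N$. This is a positive map with $\mathcal K1=1$. Put $\mathcal G=-\mathcal R+\Sigma\mathcal K$, so that $\mathcal G1=0$ and $\|\mathcal G-\mathcal B\|=O(1/N)$.

Fix $x$ and $\ell$. On $[x-\ell,x]$, solve the backward equation

$$-\partial_zA(z)=\mathcal G_zA(z),\qquad A(x)=A.$$

This evolution is positive and fixes $1$, so $\|A(z)\|\le1$. By (H2), the map

$$A\mapsto\mathcal GA+K^{-1}\big(A-N^{-1}\operatorname{tr}\mathcal KA\big)$$

also generates a positive evolution that fixes $1$. Modulo scalars, this map equals $\mathcal G+1/K$. Hence $A(x-\ell)$ lies within $e^{-\ell/K}$ of a bounded random scalar $\alpha(A)$, and we may take $\alpha(1)=1$.

The matrices $A(z)$ are not adapted, so we argue pathwise. Define the error form

$$\mathcal E_z=\Theta_z-\Theta_{x-\ell}-\int_{x-\ell}^z\sum_i\Theta_u(\cdot,\dots,\mathcal G_u\,\cdot,\dots,\cdot)\,du.$$

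For fixed $\ell$, its norm is $O(1)$, and it is $o(1)$ on deterministic arguments. Duhamel's formula reads

$$A(z)=e^{-(x-z)\mathcal R}A+\int_z^xe^{-(u-z)\mathcal R}\,\Sigma[\mathcal K_uA(u)]\,du.$$

By (H1), up to $O(1/N)$, both $A(z)$ and $\mathcal G_zA(z)$ are integrals of bounded *deterministic* matrices against a deterministic measure of bounded mass. The randomness enters only through bounded scalar coefficients. Minkowski's inequality thus shows that $\mathcal E_z=o(1)$ on these arguments too.

The function $z\mapsto(\Theta_z-\mathcal E_z)(A_1(z),\dots,A_j(z))$ is continuously differentiable. Its derivative is $\sum_i\mathcal E_z(\dots,\mathcal G_zA_i(z),\dots)=o(1)$. Therefore

$$\Theta_x(A_1,\dots,A_j)=\Theta_{x-\ell}(1,\dots,1)\prod_i\alpha(A_i)+o(1)+O(e^{-\ell/K}),$$

where the constant in the last term does not depend on $\ell$.

Taking all $A_i=1$ allows us to replace $\Theta_{x-\ell}(1,\dots,1)$ by $\Theta_x(1,\dots,1)$. Taking $\Theta=\omega$ allows us to replace $\alpha$ by $\omega$. Now let $N\to\infty$, and then $\ell\to\infty$. ∎

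### B.3. Proof of Proposition 2

We have $\mathcal D(1,1)=N^{-1}\operatorname{tr}(T\Sigma[T])+O(1/N)=o(1)$. Lemma 3 gives $\mathcal D(\Phi,\Phi)=o(1)$. On the other hand, with $\Psi=\Phi+S\Phi S$, Eq. (3) gives

$$N\mathcal D(\Phi,\Phi)=\operatorname{tr}(\Psi\Sigma[\Psi])-2\operatorname{tr}(\Phi S^2)+O(1).$$

Since $2\operatorname{tr}(\Phi S^2)=1/\sigma+O(1)$, multiplying by $\sigma^2$ proves (12).

Next, $\Theta_3(1,1,1)=(y-\operatorname{tr}ST)/N=o(1)$. So $\Theta_3=o(1)$ on deterministic arguments. It follows that $\Theta_4$ is transported and that $\omega(ASB)=o(1)$.

Let $X$ be either $A-\omega(A)$ or $ASB-\omega(A)\omega(B)S$. Expand $\operatorname{tr}(YXYX^\dagger)$ in terms of $\Theta_2$ or $\Theta_4$, respectively. By Lemma 3 the leading terms cancel, so

$$\|Y^{1/2}XY^{1/2}\|_2=o(1).$$

In situation (c) the matrix has rank at most one, so this is also its trace norm.

In situations (a) and (b) we must control the nearly closed channels. For $0<\delta\le1/2$ let $t_\delta=\sum_{T_n\le\delta}T_n$. At most $t/\delta$ eigenvalues of $T$ exceed $\delta$. Splitting the left factor accordingly gives

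$$\|T^{1/2}XT^{1/2}\|_1\le(t/\delta)^{1/2}\|T^{1/2}XT^{1/2}\|_2+\|X\|\,(t\,t_\delta)^{1/2}. \tag{B.1}$$

To bound $t_\delta$, apply (16) to $U=\sum_n\phi(S_n)$, where $\phi(u)=\delta(1-u^2)/(\delta+1-u^2)$. This function is concave, with $|\phi'|\le2$. Moreover $\phi''\le-1/(2\delta)$ on the two intervals where $1-u^2\le\delta$. By (H2), $c_{nj}\ge1/(KN)$, and also $d_{nn}=c_{nn}$. Hence

$$LU\le2t\|v\|+4Nk-\frac{t_\delta^2}{8KN\delta}.$$

In (a) we use stationarity. In (b) we integrate over $s$ and use $0\le U\le t$. Both give $\mathbb E\,t_\delta^2\le C\delta$.

Let $N\to\infty$ and then $\delta\to0$ in (B.1). The left side tends to zero in $L^1$. It is bounded in every $L^p$, so it is $o(1)$. The first choice of $X$ proves (11).

Finally, (H1) gives

$$v=m-\frac1N\int A\operatorname{tr}(BS)\,d\nu-\frac\theta N\int ASB\,d\nu.$$

Apply (11) to the first two terms, using (H3) and $\operatorname{tr}(BS)=O(1)$. For the third term, use the second choice of $X$, the estimate $\omega(ASB)=o(1)$ and (12). This proves (13). ∎

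## C. Derivatives of the isotropic semigroup

In this section the model is isotropic, so $v=\sigma(h-y-\theta S)$.

The unit ball of the trace norm is the convex hull of the matrices $\pm ee^\dagger$ with $|e|=1$. It suffices to differentiate the flow in two such directions, $e_1e_1^\dagger$ and $e_2e_2^\dagger$. The first variations are $w_iw_i^\dagger$, where $w_i'=-(SM+k)w_i$ and $w_i(0)=e_i$. The mixed second variation is $\rho\,w_1w_2^\dagger+\bar\rho\,w_2w_1^\dagger$, where $\rho'=-\langle w_1,Mw_2\rangle$ and $\rho(0)=0$. In Itô form,

$$dw=-S\,dW\,w-(R/2+Sv+k)w\,dx,\qquad d\rho=-\langle w_1,dW\,w_2\rangle-\langle w_1,vw_2\rangle\,dx.$$

Define $I(s)^2=\sup_e\mathbb E[(1+y_s^2)|w_s|^4]$. The Cauchy–Schwarz inequality and the Itô isometry give

$$|(\mathcal P_sF)'|\le CI(s),\qquad|(\mathcal P_sF)''|\le CI(s)\Big[I(s)+\Big(\int_0^sI^2\Big)^{1/2}+\int_0^sI\Big]. \tag{C.1}$$

The drift of $|w|^2$ is $-\langle w,\Sigma^0[T]w\rangle-2\operatorname{Re}\langle w,Svw\rangle-2k|w|^2$. Together with (7), this gives

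$$\mathcal L^0|w|^4\le[-2t+C(1+|y|)]\,|w|^4,\qquad y\,\mathcal L^0y\le t(C-y^2/2),$$

$$\big|\mathcal L^0t+t^2-4\kappa(1-t/N)\big|\le Ct(1+|y|).$$

The quadratic variation of $\ln|w|$ per unit $s$ is bounded. Those of $y$ and $t$ are as in A.2. Below, $\lambda\le\lambda'/2$ is small, and $y_0,t_0$ are the initial values.

• *Large $\kappa$.* For $\Xi=|w|^4e^{\lambda y^2}(1+1/t)$ we find

$$\frac{\mathcal L^0\Xi}\Xi\le-t-c\lambda y^2t+C(1+|y|)-\frac{4\kappa(1-t/N)}{t(1+t)}\le-t+C+\frac C{\lambda t}-\frac{4\kappa(1-t/N)}{t(1+t)}.$$

For $t$ above a constant depending on $\lambda$, the first three terms on the right sum to at most $-1$. For smaller $t$, the last term gives the same bound once $\kappa$ and $N$ are large. So $e^s\Xi$ is a positive local supermartingale, and

$$I(s)^2\le Ce^{-s}e^{\lambda y_0^2}(1+1/t_0).$$

With (C.1) this proves (20).

• *$\kappa=0$.* Take $\Xi=|w|^4e^{\lambda_s(y^2+st)}(1+t)^{-p}$, with $\lambda_s$ as in A.2 and $p\in\{0,3/2\}$. Then

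$$\frac{(\partial_s+\mathcal L^0)\Xi}\Xi\le-(2-p-C\lambda)t+C(1+|y|)-\frac{\lambda y^2}{s_0}\le C_\lambda.$$

Since $e^{\lambda st}(1+t)^{-p}\ge c_\lambda s^p$, the two values of $p$ together give

$$I(s)^2\le Ce^{2\lambda y_0^2}(1+st_0)^{-3/2}.$$

The bracket in (C.1) is then at most $Ce^{\lambda y_0^2}(1+st_0)^{-1/2}$. This proves (21). ∎

## D. Conductance

In situation (b), $S$ is the zero-energy reflection matrix of a slice placed between ideal leads. The $T_n$ are its transmission eigenvalues, and $q_0=t$ is its conductance. In the isotropic model, (18) with $k=0$ is the chiral DMPK equation of [2].

**Theorem 4.** *Assume (H1)–(H3), and consider a slice of length $s_0/\sigma$ with $s_0>0$ fixed. The variables $y,q_0,q_1,\dots$ have exponential tails uniformly in $N$. Each of their joint moments differs by $o(1)$ from its isotropic value with parameters (4).*

*Proof.* The tails are given by (9), so it suffices to compare expectations of a test function $F$. Put $U_s=\mathcal P_{s_0-s}F$. Since $\tilde S=0$ at $s=0$, Itô's formula gives

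$$\mathbb EF(\tilde S_{s_0})-\mathcal P_{s_0}F(0)=\int_0^{s_0}\mathbb E\big\{\mathcal L[U_s(\tilde S)]-(\mathcal L^0U_s)(\tilde S)\big\}\,ds.$$

Fix $0<\delta\le s_0/2$ and take $\lambda'$ small. By Lemma 1, (21) and (9), the integral over $[\delta,s_0]$ tends to zero.

For $s\le\delta$, we use the last assertion of Lemma 1 instead. With (21) and (9), it bounds the integrand by

$$C\,\mathbb E\,e^{\lambda'\tilde y^2}\big[(|y|+\xi)\,t^{1/4}+t^{3/4}\big]\le Cs^{-3/4}.$$

This part therefore contributes at most $C\delta^{1/4}$. Let $N\to\infty$ and then $\delta\to0$. Since $\mathbb E\|\tilde S-S\|_1\to0$ at $s_0$, the theorem follows. ∎
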